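\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cov}{cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Kpr}{\mathbb{K}_{\mathrm{prior}}}
\newcommand{\Kpo}{\mathbb{K}_{\mathrm{post}}}
\newcommand{\bigO}{\mathcal{O}}

\title{A short proof of the finite-width expansion\\ for learned representations in Bayesian neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zavatone-Veth, Canatar, Ruben, and Pehlevan conjectured that, in any wide Bayesian neural network with linear readout and Gaussian likelihood, the posterior cumulants of hidden layer observables have asymptotic series of a universal form. Their formal derivation left the remainder uncontrolled. Here, we obtain the series from one application of Taylor's theorem in one real variable, with a remainder bound for every architecture, every cumulant, and every order. The only hypothesis we add is boundedness of moments, without which we show the statement to be false. For fully-connected, convolutional, residual, and recurrent networks, a single induction supplies the moment bounds and gives complete expansions in integer powers of the inverse width. We need neither smooth activation functions nor invertible kernels.
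\end{abstract}

\section{Introduction}

An infinitely wide Bayesian neural network (BNN) behaves as a Gaussian process (GP), and its hidden layer kernels ignore the training targets \cite{neal,lee,matthews,yang,hron}. In this scaling, representation learning is therefore a finite-width effect. Zavatone-Veth et al.\ \cite{zcrp} proposed that this effect takes the same form in all networks with linear readout and Gaussian likelihood, with the architecture entering only through the prior.

This proposal, the main result of \cite{zcrp}, was stated as a conjecture because the perturbation series behind it was not known to be asymptotic. Rigorous finite-width expansions have since been developed for the prior and for network outputs \cite{hanin,celli,nica}, but we know of no proof of the conjecture. Our contributions are as follows:
\begin{itemize}
\item We give the series for every posterior cumulant in closed form and bound its remainder, for an arbitrary feature map (Theorem~\ref{thm:main}). This proves the conjecture whenever moments stay bounded (Corollary~\ref{cor:conj}). We show by example that such a proviso is unavoidable (\S\ref{sec:examples}).
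\item We prove that the prior cumulants in the series have complete expansions in the inverse width $1/n$ for the standard architectures, with any polynomially bounded nonlinearity (Theorem~\ref{thm:prior}). For hidden layer kernels, the conjectured formula for the posterior mean then has error $\bigO(n^{-2})$ (Corollary~\ref{cor:standard}).
\end{itemize}
The proofs are self-contained. They use only Gaussian integrals, Taylor's theorem, and elementary moment inequalities.

\section{Preliminaries}

We largely keep the notation of \cite{zcrp}. We write $\E$, $\Prob$, $\cov$, and $\Kpr$ for expectation, probability, covariance, and joint cumulants under the prior, and $\langle\cdot\rangle$ and $\Kpo$ for expectation and joint cumulants under the posterior. The Euclidean or Frobenius norm is $\|\cdot\|$, and $\|X\|_q\equiv(\E\|X\|^q)^{1/q}$. A sequence \emph{has an expansion} if, for each $m$, it equals a polynomial in $1/n$ up to an error $\bigO(n^{-m})$. Sums and products of such sequences again have expansions.

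\subsection{Networks and observables}

We study networks
\begin{equation}
\mathbf f(\mathbf x)=n_{d-1}^{-1/2}\,W^{(d)}\bm\psi(\mathbf x;\mathcal W)\in\mathbb R^{n_d},
\end{equation}
where $\bm\psi$ is an arbitrary measurable feature map into $\mathbb R^{n_{d-1}}$. Under the prior, the entries of $W^{(d)}$ are i.i.d.\ $\mathcal N(0,\sigma_d^2)$ and independent of the hidden parameters $\mathcal W$. The training set consists of $p$ pairs $(\mathbf x_\mu,\mathbf y_\mu)$. Collecting the outputs and targets in $p\times n_d$ matrices $F$ and $Y$, we take the likelihood to be proportional to $\exp(-\beta\|F-Y\|^2/2)$. We fix $0<\beta<\infty$, since at $\beta=0$ the posterior is the prior. The target Gram matrix and the readout kernel are
\begin{equation}
G_{yy}\equiv n_d^{-1}YY^\top,\qquad
K_{\mu\nu}\equiv n_{d-1}^{-1}\,\bm\psi(\mathbf x_\mu;\mathcal W)\cdot\bm\psi(\mathbf x_\nu;\mathcal W).
\end{equation}
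A \emph{hidden layer observable} is a measurable real function of $\mathcal W$. Matrix-valued observables are treated entry by entry.

\subsection{The large-width limit and the conjecture}

The hidden widths are $n_\ell=\alpha_\ell n$ with $n\to\infty$, while the data, the depth, and $n_d$ stay fixed. The network has a \emph{GP limit} if $K$ tends in prior probability to a deterministic matrix $K_\infty$. This matrix is positive semidefinite and may be singular. We set
\begin{equation}
\Delta\equiv K-K_\infty,\qquad
\Gamma\equiv K_\infty+\beta^{-1}\sigma_d^{-2}I_p,\qquad
\Phi\equiv\sigma_d^{-2}\Gamma^{-1}G_{yy}\Gamma^{-1}-\Gamma^{-1}.
\end{equation}

Conjecture 1 of \cite{zcrp} concerns a network with a GP limit and an observable $O$ that tends to a constant in posterior probability. It makes three assertions. First, the posterior cumulants of $O$ have asymptotic series in the joint prior cumulants of $O$ and $K$. Second, the series for the mean begins
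\begin{equation}\label{eq:conj}
\langle O\rangle=\E O+\frac{n_d}{2}\sum_{\mu,\nu=1}^p\Phi_{\mu\nu}\cov(O,K_{\mu\nu})+\ldots,
\end{equation}
with the omitted terms subleading in the inverse width. Third, the prior cumulants of the kernels have asymptotic series of their own.

\section{Perturbation theory with a remainder bound}

We begin with our main result, which makes no assumption on the architecture.

\subsection{The series for posterior cumulants}

Integrating out the readout multiplies the prior on $\mathcal W$ by
\begin{equation}\label{eq:L}
L(K)\equiv\det(I_p+\beta\sigma_d^2K)^{-n_d/2}
\exp\Big(-\frac{\beta n_d}{2}\tr\big[(I_p+\beta\sigma_d^2K)^{-1}G_{yy}\big]\Big).
\end{equation}
Given observables $O_1,\ldots,O_k$, let
\begin{equation}
\mathcal C(J,M)\equiv\log\E\exp\Big(\sum_jJ_jO_j+\sum_{\mu,\nu}M_{\mu\nu}\Delta_{\mu\nu}\Big)
\end{equation}
be the formal generating series of the joint prior cumulants. With $\partial$ the matrix of derivatives $\partial/\partial K_{\mu\nu}$, we define
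\begin{equation}\label{eq:T}
T_r\equiv\text{the coefficient of }J_1\cdots J_k\lambda^r\text{ in }
\log\Big[\big(e^{\mathcal C(J,\lambda\partial)}L\big)(K_\infty)\Big].
\end{equation}
This is a finite algebraic expression: $T_r$ is a polynomial in prior cumulants that contain each $O_j$ at most once and $\Delta$ at most $r$ times. Its coefficients are polynomials in the derivatives of $\log L$ at $K_\infty$, and hence universal polynomials in $n_d$, $\Gamma^{-1}$, and $\sigma_d^{-2}G_{yy}$. The first two terms are
\begin{equation}\label{eq:T01}
T_0=\Kpr(O_1,\ldots,O_k),\qquad
T_1=\frac{n_d}{2}\sum_{\mu,\nu=1}^p\Phi_{\mu\nu}\,\Kpr(O_1,\ldots,O_k,K_{\mu\nu}),
\end{equation}
which for $k=1$ are the two terms displayed in \eqref{eq:conj}.

\begin{thm}\label{thm:main}
Let $k,m\ge1$ be integers, and let $a,b\in[1,\infty)$ satisfy $k/a+m/b\le1$. Suppose that $\|O_j\|_a<\infty$ for each $j$ and that $\delta\equiv\|\Delta\|_b\le1$. Put $\varepsilon\equiv\prod_{j=1}^k\|O_j-\E O_j\|_a$. Then
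\begin{equation}\label{eq:main}
\Big|\Kpo(O_1,\ldots,O_k)-\sum_{r=0}^{m-1}T_r\Big|\le c\,\varepsilon\,\delta^m,
\qquad |T_r|\le c\,\varepsilon\,\delta^r\quad(1\le r\le m),
\end{equation}
where $c$ depends only on $k$, $m$, $\beta$, $\sigma_d$, $Y$, and $K_\infty$.
\end{thm}

We prove this in Appendix~\ref{app:posterior}. The idea is to treat the bookkeeping parameter $\lambda$ of \cite{zcrp} as a real number. For $0\le\lambda\le1$, the matrix $K_\infty+\lambda\Delta$ is positive semidefinite, and every derivative of $L$ is bounded on the whole positive semidefinite cone. Weighting the prior by $L(K_\infty+\lambda\Delta)$ therefore gives a smooth path from prior to posterior, and \eqref{eq:main} is Taylor's theorem along that path. Large fluctuations of $K$ need no separate treatment.

\begin{cor}\label{cor:conj}
Suppose that the network has a GP limit and that $O_1,\ldots,O_k$ tend to constants in posterior probability. Suppose also that $\|K\|_b$ is bounded in $n$ for each $b$, and that the $\|O_j\|_{a'}$ are bounded in $n$ for some $a'>k$. Then there is a sequence $\delta_n\to0$ with $\|\Delta\|_b=\bigO(\delta_n)$ for every $b$. For any such sequence and every $m\ge1$,
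\begin{equation}
\Kpo(O_1,\ldots,O_k)=\sum_{r=0}^{m-1}T_r+o(\delta_n^m),\qquad T_m=o(\delta_n^m).
\end{equation}
In particular, the terms omitted from \eqref{eq:conj} are $o(\delta_n^2)$.
\end{cor}

Thus, for any architecture, the series is asymptotic on the scale set by the fluctuations of the kernel. We show in \S\ref{sec:standard} that one may take $\delta_n=n^{-1/2}$ for the standard architectures.

\subsection{Why the hypotheses are needed}\label{sec:examples}

Convergence in probability does not control expectations, and without a moment assumption the conjecture is false. In the three examples below, $p=n_d=\beta=\sigma_d=1$, $y=0$, and $K_\infty=1$. Then $L(K)=(1+K)^{-1/2}$, and the right side of \eqref{eq:conj} is $\E O-\frac14\cov(O,K)$.

\emph{Moments of the observable.} Take one linear hidden layer with unit input and unit prior variance, so that $K\sim\chi_n^2/n$. Let $O$ be the indicator of the event $\{2<K<2+1/n\}$, divided by its prior probability. Then $O\to0$ in posterior probability, $\E O=1$, and $\cov(O,K)\to1$. The right side of \eqref{eq:conj} tends to $3/4$, whereas $\langle O\rangle\to L(2)/L(1)=\sqrt{2/3}$. For the mean, the condition $a'>1$ therefore cannot be relaxed to $a'=1$.

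\emph{Moments of the kernel.} Let $O$ be the indicator of an event of prior probability $1/n$, and let every feature equal $1+nO$. Then $K\to1$ in probability and $\langle O\rangle\to0$, but $\cov(O,K)\sim n$.

\emph{The rate.} Let every feature equal $1+\xi/\log n$ for a single standard Gaussian parameter $\xi$. Corollary~\ref{cor:conj} applies, but the prior variance of $K$ is asymptotic to $4/(\log n)^2$. Hence the existence of a GP limit cannot by itself yield series in powers of $1/n$. These must come from the architecture, to which we now turn.

\section{Inverse-width expansions in standard architectures}\label{sec:standard}

To handle the usual architectures together, we describe them as tensor programs in the sense of Yang \cite{yang}. There are finitely many layers, of widths $n_\ell=\alpha_\ell n$, and finitely many independent matrices with i.i.d.\ $\mathcal N(0,1)$ entries. Each matrix maps a source layer to a target layer, and the two may coincide. A \emph{program} is a fixed finite sequence of steps
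\begin{equation}\label{eq:program}
\mathbf g^t=N_t^{-1/2}\,W_t\mathbf u^t,\qquad u^t_i=\phi_t(z^{t-1}_{\ell,i}),\qquad t=1,\ldots,\tau.
\end{equation}
Here $W_t$ is one of the matrices, with repetitions allowed, $\ell$ is its source layer, and $N_t=n_\ell$. The \emph{state} $z^t_{\ell,i}$ of neuron $i$ in layer $\ell$ lists the $i$-th coordinates of those vectors $\mathbf g^1,\ldots,\mathbf g^t$ that lie in that layer. A \emph{neuron average} is a quantity
\begin{equation}
A=\frac1{n_\ell}\sum_{i=1}^{n_\ell}f(z^\tau_{\ell,i}).
\end{equation}
The functions $\phi_t$ and $f$ must be measurable, polynomially bounded, and independent of $n$. We call a network \emph{standard} if its hidden activations on the training inputs are functions of this kind of the states of a program, and the entries of $K$ are fixed linear combinations of neuron averages.

A step with $\phi_t\equiv1$ and a matrix used nowhere else produces a standard Gaussian vector, which can represent a bias or a column of input weights. Prior variances, sums, gates, and pooling are absorbed into later functions $\phi_t$. A convolutional layer has channels for neurons and one matrix per filter offset, which is reused for every example and position. A recurrent layer reuses its matrices over time. Layers joined by an identity skip connection count as one layer. Fully-connected, convolutional, residual, and recurrent networks with polynomially bounded nonlinearities are thus all standard, as are their combinations. The entries of their preactivation and postactivation kernels are neuron averages.

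\begin{thm}\label{thm:prior}
In any program, each neuron average $A$ has a deterministic limit $A_\infty$, and $\|A-A_\infty\|_q=\bigO(n^{-1/2})$ for every $q$. Every joint prior moment of neuron averages has an expansion, and hence so does every joint prior cumulant.
\end{thm}

The proof, in Appendix~\ref{app:prior}, is an induction over the steps of the program. Combined with Theorem~\ref{thm:main}, it gives all three assertions of the conjecture.

\begin{cor}\label{cor:standard}
In a standard network, the assumptions on $K$ in Corollary~\ref{cor:conj} hold with $\delta_n=n^{-1/2}$. The terms omitted from \eqref{eq:conj} are therefore $o(n^{-1})$ for every observable allowed there. If $O_1,\ldots,O_k$ are neuron averages, then with no further assumption each $T_r$ has an expansion, the posterior cumulant has an expansion, and
\begin{equation}\label{eq:rate}
\Kpo(O_1,\ldots,O_k)=\sum_{r=0}^{m-1}T_r+\bigO\big(n^{-\lceil(k+m)/2\rceil}\big).
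\end{equation}
In particular, \eqref{eq:conj} holds for every hidden layer kernel with error $\bigO(n^{-2})$.
\end{cor}

For higher cumulants, $T_1$ need not be the whole leading correction. Take $O_1=O_2=K$ in the linear network of \S\ref{sec:examples}. The second, third, and fourth prior cumulants of $K$ are $2/n$, $8/n^2$, and $48/n^3$, so \eqref{eq:second} below gives $T_1=-2/n^2$ and $T_2=1/(2n^2)+\bigO(n^{-3})$. The posterior variance is thus $2/n-3/(2n^2)+\bigO(n^{-3})$. The covariance formula in Appendix B of \cite{zcrp} displays $T_0+T_1$, and $T_2$ must be added to make it accurate through order $n^{-2}$.

\section{Related work}

The formula \eqref{eq:conj}, the weight \eqref{eq:L}, and the expansion in $\lambda$ are due to Zavatone-Veth et al.\ \cite{zcrp}. Roberts, Yaida, and Hanin \cite{ryh}, building on Yaida \cite{yaida}, gave a formal derivation for fully-connected networks at zero temperature. It was suggested in \cite{zcrp} that a proof would proceed through estimates showing that successive prior cumulants are suppressed by successive powers of $1/n$. Theorem~\ref{thm:main} requires only a bound on one norm of $\Delta$.

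The closest rigorous work on the prior is that of Hanin \cite{hanin}. He proved sharp cumulant estimates and expansions to all orders for fully-connected networks, assuming a smooth activation function or nondegenerate limiting kernels. The strategy of expanding a conditional Gaussian expectation in fluctuating neuron averages comes from \cite{yaida,ryh,hanin}, as does the use of a Fourier representation. We do not need or prove his sharp cumulant orders. We use only that a sequence with an expansion cannot have half-integer order, which removes the cumulant combinatorics from the induction.

Hron et al.\ \cite{hron} used boundedness of the likelihood to transfer GP limits from prior to posterior. Celli \cite{celli} and Nica and Ortmann \cite{nica} proved Edgeworth expansions for the outputs of fully-connected networks with invertible limiting kernels, and Celli applied hers to the posterior over outputs. Both works draw on the estimates of \cite{hanin}. Interpolation between a random and a deterministic covariance is used in this literature, for instance in \cite{nica}. We apply it to the weight $L$, where the noise in the likelihood makes invertibility unnecessary.

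Finally, the conditioning argument in Appendix~\ref{app:prior} goes back to Bolthausen \cite{bolthausen} and Bayati and Montanari \cite{bayati}. Its use for programs, and the removal of redundant steps, follow Yang \cite{yang}. Agazzi, Mosig Garc\'ia, and Trevisan \cite{agazzi} used the same two devices to prove quantitative GP limits, and we claim no novelty for the rate $n^{-1/2}$. What Theorem~\ref{thm:prior} adds is the expansion to all orders in this generality.

\section{Conclusions}

We have shown that the universal series of \cite{zcrp} is the Taylor series of a cumulant along a path from prior to posterior. It is asymptotic for any architecture under bounded moments, and for kernels of standard networks it yields complete expansions in $1/n$.

\textit{Limitations.} The moment assumptions in Corollary~\ref{cor:conj} are absent from the wording of the conjecture, although \S\ref{sec:examples} shows that neither can simply be dropped. Theorem~\ref{thm:prior} does not cover attention, layer normalization, reuse of transposed weights, or activation functions of superpolynomial growth. Theorem~\ref{thm:main} applies to such networks, but their prior moments must be estimated separately. Our constants depend on $\beta$, the data, and the depth, so we make no claim about limits in which the inverse temperature, sample size, or depth diverges.

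\appendix
\numberwithin{equation}{section}

\section{Proof of the posterior expansion}\label{app:posterior}

In this appendix, we prove Theorem~\ref{thm:main} and Corollary~\ref{cor:conj}.

\subsection{Averaging over the readout}

Let $Q$ be a $p\times n_d$ matrix with i.i.d.\ $\mathcal N(0,\beta)$ entries, so that $e^{-\beta\|F-Y\|^2/2}=\E_Q\,e^{i\tr Q^\top(F-Y)}$. Given $\mathcal W$, the columns of $F$ are independent $\mathcal N(0,\sigma_d^2K)$ vectors. Hence
\begin{equation}\label{eq:fourier}
\E\big[e^{-\beta\|F-Y\|^2/2}\,\big|\,\mathcal W\big]
=\E_Q\exp\Big(-i\tr Q^\top Y-\frac{\sigma_d^2}{2}\tr Q^\top KQ\Big)=L(K),
\end{equation}
where the last equality is a Gaussian integral over each column of $Q$. The posterior on $\mathcal W$ thus has density $L(K)/\E L(K)$ with respect to the prior.

The second equality in \eqref{eq:fourier} holds for every positive semidefinite $K$, and the integrand then has modulus at most one. For $0\le\lambda\le1$, the matrix $K_\infty+\lambda\Delta=(1-\lambda)K_\infty+\lambda K$ is positive semidefinite. Each derivative in $\lambda$ brings down a factor $-\frac12\sigma_d^2\tr Q^\top\Delta Q$, so
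\begin{equation}\label{eq:derivs}
\Big|\frac{d^r}{d\lambda^r}L(K_\infty+\lambda\Delta)\Big|\le c_r\|\Delta\|^r,
\qquad c_r\equiv(\sigma_d^2/2)^r\,\E_Q\|Q\|^{2r}.
\end{equation}

\subsection{Taylor expansion from prior to posterior}

Adding a constant to $O_j$ adds a multiple of $J_j$ to the logarithm in \eqref{eq:T}. This has no effect on \eqref{eq:main}: for $k=1$ it shifts $T_0$ and the posterior mean equally, and for $k\ge2$ it changes nothing. We may therefore assume that $\E O_j=0$.

For $B\subseteq\{1,\ldots,k\}$ and $0\le\lambda\le1$, define
\begin{equation}
Z_B(\lambda)\equiv\E\Big[L(K_\infty+\lambda\Delta)\prod_{j\in B}O_j\Big].
\end{equation}
By \eqref{eq:derivs}, H\"older's inequality, and dominated convergence, $Z_B$ has $m$ continuous derivatives, and
\begin{equation}\label{eq:ZB}
|Z_B^{(r)}(\lambda)|\le c_r\,\delta^r\prod_{j\in B}\|O_j\|_a\qquad(0\le r\le m).
\end{equation}
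Let $L_{\min}>0$ be the minimum of $L$ over the compact set of positive semidefinite matrices within distance $2$ of $K_\infty$. Since $\delta\le1$, Markov's inequality gives $\Prob(\|\Delta\|\le2)\ge1/2$. Hence $Z_\emptyset(\lambda)\ge L_{\min}/2$.

The joint cumulant of $O_1,\ldots,O_k$ under the prior weighted by $L(K_\infty+\lambda\Delta)$ is
\begin{equation}\label{eq:kappa}
\kappa(\lambda)=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{B\in\pi}\frac{Z_B(\lambda)}{Z_\emptyset(\lambda)},
\end{equation}
where $\pi$ runs over the partitions of $\{1,\ldots,k\}$. Differentiate this $r\le m$ times. Each resulting term is a product of derivatives of the $Z_B$ and of $Z_\emptyset$, of total order $r$, divided by a power of $Z_\emptyset$. Each index $j$ belongs to exactly one of its factors. Therefore \eqref{eq:ZB} gives $|\kappa^{(r)}(\lambda)|\le c\,\varepsilon\,\delta^r$ on $[0,1]$, and Taylor's theorem yields
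\begin{equation}
\Big|\kappa(1)-\sum_{r=0}^{m-1}\frac{\kappa^{(r)}(0)}{r!}\Big|\le c\,\varepsilon\,\delta^m.
\end{equation}

Here $\kappa(1)$ is the posterior cumulant, so it remains to identify the coefficients. Expression \eqref{eq:kappa} is the coefficient of $J_1\cdots J_k$ in $\log\sum_BZ_B(\lambda)\prod_{j\in B}J_j$. Replace each $Z_B$ by its Taylor polynomial at zero, and work modulo $J_1^2,\ldots,J_k^2$ and $\lambda^{m+1}$, so that only finite moments occur. The sum inside the logarithm becomes
\begin{equation}
\Big(\E\exp\Big[\sum_jJ_jO_j+\lambda\sum_{\mu,\nu}\Delta_{\mu\nu}\partial_{\mu\nu}\Big]L\Big)(K_\infty)
=\big(e^{\mathcal C(J,\lambda\partial)}L\big)(K_\infty).
\end{equation}
Thus $\kappa^{(r)}(0)/r!=T_r$, which proves Theorem~\ref{thm:main}. \qed

\subsection{The leading terms}

Write $\mathcal C(J,\lambda\partial)=\mathcal C(J,0)+\lambda D_1+\frac12\lambda^2D_2+\cdots$, where $D_r$ is a constant-coefficient differential operator of order $r$. The logarithm in \eqref{eq:T} is then
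\begin{equation}\label{eq:second}
\mathcal C(J,0)+\log L+\lambda D_1\log L+\frac{\lambda^2}{2}\Big(D_1^2\log L+\frac{D_2L}{L}\Big)+\cdots,
\end{equation}
evaluated at $K_\infty$. The coefficient of $J_1\cdots J_k$ in $D_1$ is $\sum_{\mu,\nu}\Kpr(O_1,\ldots,O_k,K_{\mu\nu})\,\partial_{\mu\nu}$. Up to a constant, $\log L=-\frac12n_d[\log\det\Gamma+\sigma_d^{-2}\tr(\Gamma^{-1}G_{yy})]$, with $K$ in place of $K_\infty$ in the definition of $\Gamma$. Its gradient at $K_\infty$ is $\frac12n_d\Phi$, which gives \eqref{eq:T01}.

\subsection{Proof of Corollary~\ref{cor:conj}}

Convergence in probability and boundedness of all moments imply that $\|\Delta\|_b\to0$ for each $b$. We may then take $\delta_n=\sum_{b\ge1}2^{-b}\min(1,\|\Delta\|_b)$.

Since $L\le1$, the posterior density is at least $L_{\min}$ on the event $\|\Delta\|\le2$, whose prior probability tends to one. Convergence of $O_j$ in posterior probability therefore implies convergence in prior probability. Fix $a\in(k,a')$. Uniform integrability gives $\|O_j-\E O_j\|_a\to0$, so $\varepsilon\to0$. Now apply Theorem~\ref{thm:main} with $b$ large enough that $k/a+m/b\le1$. \qed

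\section{Proof of the prior expansion}\label{app:prior}

In this appendix, we prove Theorem~\ref{thm:prior} and Corollary~\ref{cor:standard}. All test functions are measurable and polynomially bounded. We write $\zeta^t_r$ for the states, after step $t$, of the first $r$ neurons of every layer. We call a program \emph{nondegenerate} if, for each matrix, the functions $\phi_t$ at the steps that use it are linearly independent modulo Lebesgue null sets. For such a program, we prove two statements by induction on $t$:
\begin{itemize}
\item[(a$_t$)] For every $r$ and every test function $h$, the sequence $\E h(\zeta^t_r)$ has an expansion. In particular, each moment of $\zeta^t_r$ is bounded in $n$.
\item[(b$_t$)] For each layer $\ell$ there is a Gaussian vector $X^t_\ell$ with invertible covariance such that
\[
\Big\|\frac1{n_\ell}\sum_if(z^t_{\ell,i})-\E f(X^t_\ell)\Big\|_q=\bigO(n^{-1/2})
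\]
for every test function $f$ and every $q$.
\end{itemize}
Both are trivial at $t=0$, when all states are empty. We remove the assumption of nondegeneracy in \S\ref{app:reduce}.

\subsection{Three elementary facts}\label{app:facts}

\emph{Symmetry.} The prior is invariant under permutations of the neurons of any layer. Consequently, (a$_t$) implies that $\E[h(\zeta^t_r)A_1\cdots A_j]$ has an expansion whenever $A_1,\ldots,A_j$ are neuron averages of the states after step $t$. To see this, expand the averages, and group the index tuples by which indices coincide with one another or with one of $1,\ldots,r$. All tuples in a group have the same expectation, which is that of a test function of $\zeta^t_{r+j}$. A group with $e_\ell$ distinct indices above $r$ in layer $\ell$ has size $\prod_\ell\prod_{i=0}^{e_\ell-1}(n_\ell-r-i)$. Divided by the normalizations of the averages, this is a polynomial in $1/n$.

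\emph{Rare events.} By \eqref{eq:program}, each state is bounded by a fixed polynomial in $n$ and the Frobenius norms of the matrices. Each moment of a test function of the states thus grows at most polynomially in $n$. Call an event \emph{rare} if its probability is $\bigO(n^{-m})$ for all $m$. By Cauchy--Schwarz, a variable with polynomially growing moments that vanishes outside a rare event is $\bigO(n^{-m})$ in $L^q$ for all $m$ and $q$.

\emph{Conditioning.} Let $\mathcal F$ be generated by $\mathbf g^1,\ldots,\mathbf g^{t-1}$, and let $S$ be the set of earlier steps that use the matrix $W_t$. Write $\mathbf u^t=\sum_{s\in S}\theta_s\mathbf u^s+\mathbf u^\perp$ with $\mathbf u^\perp$ orthogonal to these $\mathbf u^s$, and put $v=\|\mathbf u^\perp\|^2/N_t$. Given $\mathcal F$, the coordinates of $\mathbf g^t$ are independent, with
\begin{equation}\label{eq:cond}
g^t_i\sim\mathcal N\Big(\sum_{s\in S}\theta_sg^s_i,\ v\Big).
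\end{equation}
Indeed, given $\mathcal F$ the matrices are independent, and each is known on the span of the vectors to which it has been applied and is standard Gaussian on the orthogonal complement. This description persists from one step to the next: $\mathbf u^t$ is $\mathcal F$-measurable, step $t$ reveals only $W_t\mathbf u^\perp$, and a standard Gaussian matrix acts independently on orthogonal subspaces.

\subsection{The induction step}

Assume (a$_{t-1}$) and (b$_{t-1}$). Let $C$ be the Gram matrix with entries $\mathbf u^s\cdot\mathbf u^{s'}/N_t$ for $s,s'\in S\cup\{t\}$. These entries are neuron averages of $\phi_s\phi_{s'}$, so (b$_{t-1}$) gives $\|C-C_\infty\|_q=\bigO(n^{-1/2})$ for all $q$. The limit $C_\infty$ is the Gram matrix of the $\phi_s$ under a Gaussian measure with positive density, so it is positive definite by nondegeneracy. Fix a closed ball $U$ of positive definite matrices centered at $C_\infty$. By Markov's inequality, the event $C\notin U$ is rare. On $U$, both $\theta=C_{SS}^{-1}C_{St}$ and $v=C_{tt}-C_{tS}\theta>0$ are smooth functions of $C$.

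When $C\in U$, \eqref{eq:cond} gives $\E[h(\zeta^t_r)\,|\,\mathcal F]=H(\zeta^{t-1}_r,C)$, where $H$ is the integral of $h$ against the Gaussian density of $g^t_1,\ldots,g^t_r$. Any derivative of this density in $C$ equals the density times a polynomial in the old and new coordinates, with coefficients bounded on $U$. Hence $H$ is smooth in $C$ even if $h$ is not smooth, and its derivatives in $C$ are polynomially bounded in $\zeta^{t-1}_r$, uniformly on $U$. Taylor's theorem now gives test functions $H_\gamma$, indexed by multi-indices $\gamma$, such that
\begin{equation}\label{eq:step}
\E[h(\zeta^t_r)\,|\,\mathcal F]=\sum_{|\gamma|<m}H_\gamma(\zeta^{t-1}_r)\,(C-C_\infty)^\gamma+R,
\qquad\|R\|_q=\bigO(n^{-m/2})
\end{equation}
for all $m$ and $q$. To check the bound, note that on $\{C\in U\}$ the remainder is at most $\|C-C_\infty\|^m$ times a polynomial in $\|\zeta^{t-1}_r\|$, so H\"older's inequality and (a$_{t-1}$) apply. The complementary event is rare, and the moments of $R$ grow at most polynomially.

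\emph{Proof of} (a$_t$). Take expectations in \eqref{eq:step}. The entries of $C-C_\infty$ are neuron averages of the states after step $t-1$, so each term of the sum has an expansion by the symmetry argument. As $m$ is arbitrary, $\E h(\zeta^t_r)$ has one too.

\emph{Proof of} (b$_t$). Only the target layer $\ell$ of $W_t$ changes. Put $f_i=f(z^t_{\ell,i})$ and $\eta_i=f_i-\E[f_i\,|\,\mathcal F]$. Given $\mathcal F$, the $\eta_i$ are independent and centered. For even $q$, the expansion of $\E(\sum_i\eta_i)^q$ therefore contains only terms in which no index appears exactly once. There are $\bigO(n^{q/2})$ of these, and each is at most $\|\eta_1\|_q^q=\bigO(1)$ in absolute value, by H\"older's inequality and (a$_t$). Combining this with the case $r=m=1$ of \eqref{eq:step}, which by symmetry applies to every neuron, we find that
\begin{equation}
\Big\|\frac1{n_\ell}\sum_if_i-\frac1{n_\ell}\sum_iH_0(z^{t-1}_{\ell,i})\Big\|_q=\bigO(n^{-1/2}),
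\qquad H_0(z)=\E f\big(z,\ \theta_\infty\cdot z_S+\sqrt{v_\infty}\,\xi\big).
\end{equation}
Here $\xi\sim\mathcal N(0,1)$, $z_S$ lists the coordinates of $z$ indexed by $S$, and $\theta_\infty$ and $v_\infty$ are the values at $C_\infty$. Applying (b$_{t-1}$) to $H_0$ proves (b$_t$), with $X^t_\ell$ obtained from $X=X^{t-1}_\ell$ by appending $\theta_\infty\cdot X_S+\sqrt{v_\infty}\,\xi$ for an independent $\xi$. Its covariance is invertible because $v_\infty>0$.

Statements (a$_\tau$) and (b$_\tau$), together with the symmetry argument, prove Theorem~\ref{thm:prior} for nondegenerate programs.

\subsection{Removing redundant steps}\label{app:reduce}

Given an arbitrary program, examine its steps in order. Suppose that $\phi_t=\sum_sw_s\phi_s$ almost everywhere as a function of the retained coordinates, where the $w_s$ are constants and the sum, possibly empty, runs over retained earlier steps that use the same matrix. Then delete step $t$, and substitute $\sum_sw_s\mathbf g^s$ for $\mathbf g^t$ in all later steps and all neuron averages. The result is a nondegenerate program, which we run with the same matrices.

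Let $\mathcal E$ be the event that all Gram matrices $C$ of the reduced program are positive definite. We have seen that its complement is rare. By \eqref{eq:cond}, each step with $C$ positive definite has a conditional density, so the joint law of the retained vectors, restricted to $\mathcal E$, is absolutely continuous. Almost surely on $\mathcal E$, then, no state lies in one of the null sets where an identity $\phi_t=\sum_sw_s\phi_s$ fails. By induction on $t$ and linearity of $W_t$, the original program then satisfies $\mathbf g^t=\sum_sw_s\mathbf g^s$ at every deleted step, and the two programs agree.

Corresponding neuron averages of the two programs thus differ only on a rare event, and hence by $\bigO(n^{-m})$ in $L^q$ for all $m$ and $q$. This proves Theorem~\ref{thm:prior}. \qed

\subsection{Proof of Corollary~\ref{cor:standard}}

Theorem~\ref{thm:prior} gives $\|\Delta\|_b=\bigO(n^{-1/2})$ for all $b$, which is the first claim. If the $O_j$ are neuron averages, it also gives $\varepsilon=\bigO(n^{-k/2})$. Taking $a=b=k+m$ in Theorem~\ref{thm:main}, we see that the remainder after $m$ terms is $\bigO(n^{-(k+m)/2})$. Each $T_r$ is a polynomial in prior cumulants with coefficients independent of $n$, so it has an expansion. As $m$ is arbitrary, the posterior cumulant has an expansion, and so does each remainder. Finally, a sequence that has an expansion and is $\bigO(n^{-(k+m)/2})$ is $\bigO(n^{-\lceil(k+m)/2\rceil})$. This is \eqref{eq:rate}. \qed

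\end{document}
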